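\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Size of the Gap: the Second Eigenvalue and the\\ Threshold for Rank Collapse in Attention Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomly initialised softmax attention matrix has one eigenvalue equal to $1$, and the others shrink as the context length $T$ grows. Nait Saada, Naderi and Tanner identified this spectral gap, stated the bound $\varlimsup\sqrt T|\lambda_2|\le2\sigma$, and linked the gap to rank collapse \textit{in width}. Later work located the singular values when the temperature is fixed and the head dimension is proportional to $T$, but singular values only bound $|\lambda_2|$ from above. We determine $|\lambda_2|$ itself for key-query attention on orthonormal tokens. If the scores have standard deviation $\beta$ and $\sigma^2=e^{\beta^2}-1$, then (i) $\sqrt T|\lambda_2|/\sigma\to1$ in probability. The head dimension only has to be large compared with $1+\beta^4$, and $\beta^2$ may grow up to $(\frac12-\eps)\log T$, where $\frac12$ is optimal. For $\beta=\tau\sqrt{\log T}$ we find (ii) the decay exponent of $|\lambda_2|$ for every $\tau$. We also show (iii) that the singular value gap and the collapse of the stable rank have a sharp threshold at $\tau=2-\sqrt2$, and we compute the growth exponent of the stable rank above it.
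\end{abstract}

\section{Introduction}

A self-attention layer \cite{VSP17} mixes its $T$ tokens through a row-stochastic matrix $\A$. The spectrum of this matrix governs how much of the difference between tokens survives the mixing. The loss of that difference over many layers is known as rank collapse in depth \cite{DCL21}. Nait Saada, Naderi and Tanner \cite{NNT24} observed that one layer is enough when the context is long. Their main theorem states that, \textit{at initialisation} and for orthonormal tokens, almost surely
\begin{equation}\label{eq:source}
s_1(\A)\to1,\qquad \sqrt T s_2(\A)\to2\sigma,\qquad \varlimsup\sqrt T|\lambda_2(\A)|\le2\sigma .
\end{equation}
They infer that the stable rank of the output covariance tends to $1$, which they call rank collapse in width.

This paper answers two questions raised by \eqref{eq:source}. The first is the actual size of the second eigenvalue. We prove that it is $\sigma/\sqrt T$, half of the stated bound. This remains true for heads much narrower than the context, where $s_2(\A)$ is of larger order than $T^{-1/2}$. The second question is how large the query and key weights may be before the gap closes. We find different answers for singular values and for eigenvalues, and locate both.

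The difference has a simple origin. A singular value can be created by one unusual row, which puts nearly all its weight on a single token. An eigenvalue needs a closed cycle of large entries, and rare entries do not form cycles. The singular values therefore respond to the largest of the $T^2$ scores, while the eigenvalues follow the Euclidean norm of a typical row.

\subsection{Related work}

The argument for \eqref{eq:source} treats the exponentiated scores as independent and applies a theorem on i.i.d.\ Markov matrices \cite{BCC12}; the constant $\sigma$ is then their coefficient of variation. Hayase, Collins and Karakida \cite{HCK25} pointed out that the scores are dependent. They proved $s_1(\A)\to1$ and found the correct bulk law of the singular values, which was extended to several heads in \cite{HK26}. The closest result to ours is due to Jerschow \cite{Jer26}, who proved that $\sqrt Ts_2(\A)$ converges in probability to the edge of this law, a constant that is at least $2\sigma$. Both \cite{HCK25} and \cite{Jer26} take a fixed temperature and a head dimension proportional to $T$, and \cite{HCK25} leaves the scale $\beta\asymp\sqrt{\log T}$ open. Li and Yao \cite{LY26} describe the eigenvalues of a surrogate with a diagonal score matrix. We know of no earlier determination of $|\lambda_2|$ for the key-query matrix. Our proofs do not use \eqref{eq:source}.

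At the scale $\beta=\tau\sqrt{\log T}$, a single row of $\A$ resembles the random energy model \cite{Der81}. That model freezes at $\tau=\sqrt2$, and its fluctuations change at $\tau=1/\sqrt2$ \cite{BKL02}. Giorlandino and Goldt \cite{GG25} use this analogy to analyse the average similarity between tokens. The exponent in our Theorem \ref{thm:exponent} is half the known exponent of the squared norm of one row in that model; see, e.g., \cite{GYC26}. What we add is that it governs the spectrum of the whole matrix.

Several of our tools are borrowed. Conditioning on the keys to obtain independent rows is used in \cite{Jer26}. Bounding a spectral radius from above through the reverse characteristic polynomial is the method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22} for independent entries; see also \cite{HL25}. Jensen's formula is used for this purpose in \cite{MR25}, and our decoupling step follows \cite{CTV06}. In \cite{BCG22} the matching lower bound comes from the circular law. We obtain it from the characteristic polynomial as well, without a limiting eigenvalue distribution.

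\subsection{Organisation of the paper}

Section \ref{sec:gap} sets up the model and states the main theorem. Section \ref{sec:temp} treats the scale $\beta\asymp\sqrt{\log T}$. Section \ref{sec:further} returns to fixed temperature and compares our estimates with the rates in \cite{NNT24}. All proofs are in the Appendix.

\section{Attention layers and the exact spectral gap}\label{sec:gap}

\subsection{Spectra of random matrices}

Singular values $s_j$ are listed in decreasing order and eigenvalues $\lambda_j$ by decreasing modulus, with $\lambda_1=1$ for a stochastic matrix. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\mathbf M\|_{S_4}^4=\sum_js_j(\mathbf M)^4$. The stable rank is $\sr(\mathbf M)=\|\mathbf M\|_F^2/\|\mathbf M\|^2$.

Limits are taken as $T\to\infty$, and $o_\PP,O_\PP$ have their usual meaning. An event holds \textit{with high probability} if its probability tends to $1$, and \textit{with overwhelming probability} if it fails with probability $O(T^{-D})$ for every $D$.

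\subsection{Attention at initialisation}

We use the model of \cite{NNT24}. The input $\X_0\in\mathbb R^{T\times d}$ satisfies $\X_0\X_0^\top=\Id$, and $k=d_{qk}$ is the head dimension. The matrices $\W^Q,\W^K\in\mathbb R^{d\times k}$ have $\mathcal N(0,\sigma_{qk}^2)$ entries, $\W^V\in\mathbb R^{d\times d}$ has $\mathcal N(0,1)$ entries, and all entries are independent. Put
\[
\A=\mathrm{softmax}\bigg(\frac{\X_0\W^Q{\W^K}^\top\X_0^\top}{\sqrt k}\bigg),\qquad \X=\A\X_0\W^V,\qquad \Sig=\X\X^\top .
\]
The scores have standard deviation $\beta=\sigma_{qk}^2>0$, which acts as an inverse temperature. We set
\[
\sigma=\sqrt{e^{\beta^2}-1}.
\]
The parameters $d\ge T$, $k$ and $\beta$ may all depend on $T$. Our asymptotic results assume
\begin{equation}\label{eq:H}
k/(1+\beta^4)\to\infty .
\end{equation}
For fixed $\beta$, this only asks that $k\to\infty$, however slowly.

\begin{theorem}[Exact spectral gap in softmax attention]\label{thm:main}
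Fix $\eps\in(0,\frac12)$. Assume \eqref{eq:H} and $\beta^2\le(\frac12-\eps)\log T$. Then
\[
\frac{\sqrt T\,|\lambda_2(\A)|}{\sigma}\longrightarrow1\qquad\text{in probability.}
\]
If moreover $\beta$ is fixed and $k\ge T^{\eps}$, then $\varlimsup\sqrt T|\lambda_2(\A)|=\sigma$ almost surely.
\end{theorem}

Up to an absolute constant, the upper bound holds at every finite size.

\begin{proposition}[A gap in every dimension]\label{prop:finite}
There is an absolute constant $C$ such that, for all $T\ge2$, $k\ge1$, $\beta>0$ and $p\in[1,2]$ with $p(p-1)\beta^2<k$,
\[
\E|\lambda_2(\A)|^p\le C\,T^{1-p}\Big(1-\frac{p(p-1)\beta^2}{k}\Big)^{-k/2}.
\]
\end{proposition}

In particular, for any fixed $k$ and $\beta$ the second eigenvalue decays polynomially in $T$, and it is $O_\PP(T^{-1/2})$ if $k>2\beta^2$.

\section{The interplay between width and temperature}\label{sec:temp}

\subsection{Closing the eigenvalue gap}

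\begin{theorem}[Decay exponent of the second eigenvalue]\label{thm:exponent}
Let $\beta=\tau\sqrt{\log T}$ with $\tau>0$ fixed, and assume \eqref{eq:H}. Then $|\lambda_2(\A)|=T^{-\phi(\tau)+o_\PP(1)}$, where
\[
\phi(\tau)=\begin{cases}(1-\tau^2)/2,&\tau\le1/\sqrt2,\\ (1-\tau/\sqrt2)^2,&1/\sqrt2\le\tau\le\sqrt2,\\ 0,&\tau\ge\sqrt2.\end{cases}
\]
\end{theorem}

For $\tau>1/\sqrt2$ we have $\phi(\tau)>(1-\tau^2)/2$, so $\sqrt T|\lambda_2|/\sigma\to0$. The constant $\frac12$ in Theorem \ref{thm:main} therefore cannot be increased.

\subsection{The end of rank collapse \textit{in width}}

The singular value gap closes earlier, while Theorem \ref{thm:main} is still in force.

\begin{theorem}[Sharp threshold for rank collapse in width]\label{thm:rank}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] If $\varlimsup\beta/\sqrt{\log T}<2-\sqrt2$, then $s_1(\A)\to1$, $s_2(\A)\to0$ and $\sr(\Sig)\to1$ in probability.
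\item[(b)] If $\beta=\tau\sqrt{\log T}$ with $\tau>2-\sqrt2$ fixed, then $s_2(\A)\ge1-o_\PP(1)$ and $\sr(\Sig)=T^{g(\tau)+o_\PP(1)}$, where $g(\tau)>0$ is given by
\[
g(\tau)=\begin{cases}\dfrac32-\dfrac1{2\tau^2}-\dfrac{\tau^2}8,&\tau\le\sqrt2,\\[2mm] 1,&\tau\ge\sqrt2.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of rank proxy]
For $2-\sqrt2<\tau<\sqrt2$, the growth of the stable rank is produced by about $T^{g(\tau)}$ nearly one-hot rows. They form a vanishing fraction of all rows. The theorem is thus compatible with the later transition found in \cite{GG25} for similarities averaged over tokens.
\end{remark}

\section{Further insights}\label{sec:further}

\begin{proposition}[Rates at fixed temperature]\label{prop:fixed}
Let $\beta$ be fixed and $k\to\infty$.
\begin{enumerate}
\item[(a)] If $k=o(T)$, then $s_2(\A)\ge(1-o_\PP(1))\beta/\sqrt k$.
\item[(b)] We have $(1-o_\PP(1))\sigma^4/T\le\sr(\Sig)-1\le O_\PP(1/k+1/T)$.
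\end{enumerate}
\end{proposition}

By (a) and Theorem \ref{thm:main}, $s_2(\A)/|\lambda_2(\A)|\to\infty$ for narrow heads, so $s_2(\A)$ does not even give the order of the second eigenvalue. By (b), $\sr(\Sig)-1$ is of order $1/T$ when $k\gtrsim T$. This corrects the rate $O(T^{-3})$ stated in \cite[Theorem 2]{NNT24}.

\section{Conclusion}

The second eigenvalue of softmax attention at initialisation has modulus asymptotic to $\sigma/\sqrt T$, whatever the ratio of head dimension to context length. As $\tau=\beta/\sqrt{\log T}$ increases, the stable rank stops collapsing at $2-\sqrt2$, this formula stops holding at $1/\sqrt2$, and the polynomial decay of $|\lambda_2|$ ends at $\sqrt2$. Like \eqref{eq:source}, our results concern one layer with orthonormal inputs. We have not treated correlated tokens or the critical windows.

\appendix
\section{Appendix}

Section \ref{sec:proofs} proves the results of the main text. Section \ref{sec:lemmas} contains the supporting statements, including a spectral radius theorem for general matrices with i.i.d.\ rows. Constants $C,c>0$ do not depend on $T$, and $T$ is large wherever needed.

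\subsection{Proofs}\label{sec:proofs}

\paragraph{Notation.}
Since $\X_0\X_0^\top=\Id$, the rows $q_i$ of $\X_0\W^Q/\sigma_{qk}$ (queries) and $y_j$ of $\X_0\W^K/\sigma_{qk}$ (keys) are independent standard Gaussian vectors in $\mathbb R^k$. Likewise $\G=\X_0\W^V$ is an independent standard Gaussian matrix. Put
\[
S_{ij}=\frac{\langle q_i,y_j\rangle}{\sqrt k},\qquad \theta_i=\frac{\beta q_i}{\sqrt k},\qquad Z_{ij}=e^{\langle\theta_i,y_j\rangle-\|\theta_i\|^2/2},\qquad \bar Z_i=\frac1T\sum_jZ_{ij}.
\]
Then $A_{ij}=e^{\beta S_{ij}}/\sum_le^{\beta S_{il}}=Z_{ij}/(T\bar Z_i)$. We drop the index $i$ for a generic row $a$ of $\A$, and use primes for a second row. With $\Pi=\Id-\one\one^\top/T$, let
\[
h=\frac{(Z_j-1)_{j\le T}}{\sigma\sqrt T},\qquad u=\frac{\sqrt T}\sigma\Big(a-\frac{\one}{T}\Big)=\frac{\Pi h}{\bar Z}.
\]
The symbols $\E_q,\PP_q,\Cov_q$ are conditional on the keys. Given the keys, the rows of $\A$ are i.i.d. Given $\theta$, the $Z_j$ are i.i.d.\ with $\E[Z_j^p\mid\theta]=e^{p(p-1)\|\theta\|^2/2}$. For fixed $t$,
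\begin{equation}\label{eq:gauss}
\begin{aligned}
\E e^{t\|\theta\|^2}&=(1-2t\beta^2/k)^{-k/2}=e^{t\beta^2}\big(1+O(\beta^4/k)\big),\\
\E e^{t\langle\theta,\theta'\rangle}&=(1-t^2\beta^4/k^2)^{-k/2}=1+O(\beta^4/k),
\end{aligned}
\end{equation}
where the estimates use \eqref{eq:H}. Finally,
\begin{equation}\label{eq:deflate}
\rho(\A-\one\pi^\top)=|\lambda_2(\A)|\qquad\text{whenever }\pi^\top\one=1 .
\end{equation}
Indeed, $\A-\one\pi^\top$ annihilates $\one$ and induces the same map as $\A$ on $\mathbb C^T/\mathbb C\one$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Convergence in probability.} Let $\B$ have rows $u_i-\E_qu$. By \eqref{eq:deflate}, $\rho(\B)=\sqrt T|\lambda_2(\A)|/\sigma$. We check that conditions (i)--(iii) of Theorem \ref{thm:rows}, with $\Gamma=\Cov_q(u)$, hold in probability over the keys. Every subsequence then has a further subsequence along which they hold almost surely, and the claim follows by dominated convergence.

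Condition (iii) holds with $\hat b=\hat h$, by Lemma \ref{lem:high}(c) and Markov's inequality.

Let $H=\E_qhh^\top$. Lemma \ref{lem:high}(c) gives $\tr H\to1$. Since $\beta^4/\sigma^4\le e^{-\beta^2}$, part (b) gives
\[
\E\|H\|_F^2=\E\langle h,h'\rangle^2\le C(e^{-\beta^2}/k+1/T).
\]
We have $0\preceq\Cov_q(h)\preceq H$ and $\tr H-\tr\Cov_q(h)=\|\E_qh\|^2\le\|H\|_F$. By Lemma \ref{lem:high}(c) and Cauchy--Schwarz, $\Gamma-\Cov_q(h)$ has trace norm $O_\PP(T^{-c})$. Hence
\begin{equation}\label{eq:Gamma}
\tr\Gamma=1+o_\PP(1),\qquad \|\Gamma\|_F=O_\PP\big(e^{-\beta^2/2}k^{-1/2}+T^{-c}\big).
\end{equation}
Take $J=\lceil2\beta^2+\log k\rceil$ and $n=\min\{T,(k+1)^J\}$. Then $n\to\infty$ and $\log n\le\min\{\log T,C(1+\beta^2)\log^2k\}$, so \eqref{eq:Gamma} gives (ii).

It remains to bound the tail sum in (i) when $n<T$. Expand $Z_j=\sum_\nu\theta^\nu\mathrm{He}_\nu(y_j)/\nu!$ in multivariate Hermite polynomials. Given $\theta$, the parts of different degrees are orthogonal, and the part of degree $l$ has second moment $\|\theta\|^{2l}/l!$. Let $\mathcal V\subset\mathbb R^T$ be spanned by the vectors $(\mathrm{He}_\nu(y_j))_{j\le T}$ with $|\nu|\le J$. It depends only on the keys and has dimension at most $n$. Also
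\[
\E\,\mathrm{dist}(h,\mathcal V)^2\le\sigma^{-2}\,\E\sum_{l>J}\frac{\|\theta\|^{2l}}{l!}\le2^{-J}\sigma^{-2}\,\E\big(e^{2\|\theta\|^2}-1\big)\le C2^{-J}e^{\beta^2}\to0 .
\]
The eigenvalues of $\Gamma$ beyond the $n$th sum to at most $\E_q\,\mathrm{dist}(u,\mathcal V)^2$. This is $o_\PP(1)$, because $\E\|u-h\|^2\to0$. So (i) holds.

\textit{The almost sure statement.} Let $\beta$ be fixed and $k\ge T^\eps$. By \eqref{eq:gauss}, each fixed moment of $Z_j$ is bounded. Apply Markov's inequality and, given the queries, Rosenthal's inequality. With overwhelming probability, $\max_jZ_j\le T^{1/8}$, and $\bar Z$, $\|h\|^2$, $\langle h,h'\rangle$ are within $T^{-1/4}$ of their conditional means
\[
1,\qquad (e^{\|\theta\|^2}-1)/\sigma^2,\qquad (e^{\langle\theta,\theta'\rangle}-1)/\sigma^2 .
\]
Also $\|\theta\|^2-\beta^2$ and $\langle\theta,\theta'\rangle$ are $O(k^{-1/4})$ with overwhelming probability. So, for some $c\in(0,\frac14)$, with overwhelming probability
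\[
\|u\|_\infty\le T^{-1/4},\qquad \big|\|u\|^2-1\big|+|\langle u,u'\rangle|\le T^{-c}.
\]
Let $\hat u=u$ if $\|u\|_\infty\le T^{-1/4}$ and $\|u\|\le2$, and $\hat u=0$ otherwise. As $\hat u$ is bounded, Markov's inequality shows that with overwhelming probability the keys satisfy
\[
\E_q\|\hat u\|^2=1+O(T^{-c}),\qquad \|\E_q\hat u\hat u^\top\|_F=\big(\E_q\langle\hat u,\hat u'\rangle^2\big)^{1/2}=O(T^{-c}).
\]
Fix such keys. Let $\tilde\B$ have rows $(\hat u_i-\E_q\hat u)/v$, where $v^2=\tr\Cov_q(\hat u)=1+O(T^{-c})$. Lemma \ref{lem:traces} applies with $\kappa=O(T^{-c})$. For each fixed even $\ell$ and all $m\le N=\lceil T^{c/20}\rceil$, it gives $\E_q(\tr\tilde\B^m)^\ell\le3(\ell m)^\ell$.

Fix $r<R<1$ and define $U,V$ for $\tilde\B$ as in Lemma \ref{lem:zerofree}. By Minkowski's inequality every fixed moment of $U$ is bounded, and $\E_qV$ is bounded by Lemma \ref{lem:char}(c). Thus $U\le\sqrt N$ and $V\le e^{\sqrt N}$ with overwhelming probability, and then $\rho(\tilde\B)<1/r$ by Lemma \ref{lem:zerofree}.

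With overwhelming probability $\hat u_i=u_i$ for all $i$. Since $\E_q\hat u\perp\one$, \eqref{eq:deflate} then gives $\rho(\tilde\B)=\sqrt T|\lambda_2(\A)|/(\sigma v)$. The Borel--Cantelli lemma and $r\uparrow1$ yield $\varlimsup\sqrt T|\lambda_2(\A)|\le\sigma$. Equality holds because convergence in probability gives an almost surely convergent subsequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Given the keys, apply Lemma \ref{lem:char}(a) to the rows $a_i-\E_qa$. With \eqref{eq:deflate}, this gives $\E|\lambda_2(\A)|^p\le C\,\E\|a\|_p^p$. Since $\|a\|_p\le1$,
\[
\E\|a\|_p^p\le4T^{1-p}\E Z_1^p+\PP(\bar Z<\tfrac12).
\]
By Lemma \ref{lem:BE} given $\theta$, the last term is at most $4\E|\bar Z-1|^p\le48T^{1-p}\E Z_1^p$. The first identity in \eqref{eq:gauss} evaluates $\E Z_1^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
Theorem \ref{thm:main} covers $\tau<1/\sqrt2$, so let $\tau\ge1/\sqrt2$. For $\tau\ge\sqrt2$ the upper bound is $|\lambda_2|\le1$. Otherwise it follows from Proposition \ref{prop:finite} with $p=\sqrt2/\tau$, because $1/p-1+(p-1)\tau^2/2=-\phi(\tau)$.

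For the lower bound, use the notation of Lemma \ref{lem:low} and fix regular keys. Note that $f-\sqrt2\tau=\phi(\tau)\le\frac14$. Fix $m\ge2$ and a small $\eps>0$, and put
\[
v=\sqrt2-\eps,\qquad \eta=\tfrac14T^{-\phi(\tau)-(1+\tau)\eps}.
\]
Let $j_1,\dots,j_m$ be distinct. On the event of Lemma \ref{lem:low}(a), the softmax denominator is at most $2T^{f+\eps}$. Hence $a_{j_1}\ge2\eta$, and $a_{j_l}=o(a_{j_1})$ for $l\ge2$.

For an independent row $a'$, the average $T^{-1}\sum_jS'_j$ is centred with variance $o(1)$. So, with probability bounded below, this average is at least $-1$ and $|S'_{j_l}|\le1$ for all $l\le m$. Jensen's inequality then gives $a'_{j_l}\le e^{2\beta}/T=o(\eta)$.

Since $v^2/2<1$, Lemma \ref{lem:cycles} applies. With high probability,
\[
T|\lambda_2(\A)|^m\ge|\tr\A^m-1|\ge\eta^m .
\]
As $m$ is arbitrarily large and $\eps$ arbitrarily small, the lower bound follows.
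\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We have $\X=\A\G$ and $\sr(\Sig)=\|\X\|_{S_4}^4/\|\X\|^4$. Since $d\ge T$, $\|\G\|\le3\sqrt d$ with high probability.

(a) Lemma \ref{lem:high} applies, because $2-\sqrt2<1/\sqrt2$. Put $N_{ij}=(Z_{ij}-1)/T$. Then
\[
\A^\perp:=\A-\one\one^\top/T=\mathrm{diag}(\bar Z_i)^{-1}\mathbf N\Pi .
\]
By Lemma \ref{lem:high}(a), with high probability $\min_i\bar Z_i\ge\frac12$, and so $\|\A^\perp\|_{S_4}\le2\|\mathbf N\|_{S_4}$. Now
\begin{equation}\label{eq:S4}
\|\mathbf N\|_{S_4}^4=\frac{\sigma^4}{T^2}\sum_{i\ne i'}\langle h_i,h_{i'}\rangle^2+\sum_i\sum_{j\ne l}N_{ij}^2N_{il}^2+\sum_{i,j}N_{ij}^4 .
\end{equation}
By Lemma \ref{lem:high}(b), the first term has mean $O(\beta^4/k+\sigma^4/T)$. The second has mean at most $T^{-1}\E(e^{\|\theta\|^2}-1)^2=O(\sigma^4/T)$. Both tend to $0$.

The third term is at most $(\sum_{i,j}|N_{ij}|^p)^{4/p}$ for $p=2+\sqrt2$. Since $p(p-1)(2-\sqrt2)^2/2=p-2$,
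\[
\E\sum_{i,j}|N_{ij}|^p\le CT^{2-p}e^{p(p-1)\beta^2/2}\to0 .
\]
Thus $\|\A^\perp\|_{S_4}\to0$, which gives the claims on $s_1$ and $s_2$. Moreover, $\X/\sqrt d$ is the sum of the rank-one matrix $\one\one^\top\G/(T\sqrt d)$, whose norm tends to $1$, and of $\mathbf R=\A^\perp\G/\sqrt d$, for which $\|\mathbf R\|_{S_4}\to0$. Hence $\sr(\Sig)\to1$.

(b) Use the notation of Lemma \ref{lem:low}, work with regular keys, and put $v_*=f/\tau$. Then $\sqrt2\le v_*<2$ and $g:=g(\tau)=2-v_*^2/2$.

\textit{Lower bounds.} Fix $v\in(v_*,2)$. Lemma \ref{lem:low}(a), with $m=1$ and $\eps<\tau v-f$, gives $\PP_q(a_j\ge1-T^{-c})\ge T^{-v^2/2-o(1)}$ for all $j$. These events are disjoint. Split the columns into two halves. For each half, the number of rows with such an entry in it is binomial with mean at least $T^{2-v^2/2-o(1)}$. So with high probability $\A$ has a $2\times2$ submatrix within $o(1)$ of a permutation matrix, and $s_2(\A)\ge1-o(1)$. Letting $v\downarrow v_*$ also gives
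\begin{equation}\label{eq:spiky}
\sum_i\|a_i\|^4\ge T^{g-o_\PP(1)} .
\end{equation}

\textit{Upper bounds.} Let $Y_{ij}=\min\{1,T^{-f}e^{\beta S_{ij}}\}$. By Lemma \ref{lem:low}(b), for each $\eps>0$, with high probability $A_{ij}\le T^\eps Y_{ij}$ for all $i,j$. Put
\[
\psi(w)=w^2/2-wv_*,\qquad \psi_r=\min_{0\le w\le r\tau}\psi(w).
\]
For $0\le w\le r\tau$ we have $Y_j^r\le T^{-wv_*}e^{w\sqrt{\log T}S_j}$. The Gaussian moment generating function therefore gives, uniformly in $j\ne l$,
\[
\E_qY_j^r\le T^{\psi_r+o(1)},\qquad \E_qY_j^rY_l^r\le T^{2\psi_r+o(1)} .
\]
Here $\psi_1\le\psi(\tau_*)=-1$, and $\psi_4=-v_*^2/2$ because $v_*\le4\tau$. We also have $3+2\psi_2\le g$. If $\tau^2\le\frac12$, this follows from $\psi(2\tau)=\tau^2-2$. Otherwise $v_*\le3\tau$, so $w=(\tau_*+v_*)/2$ is admissible, and convexity gives $2\psi_2\le-1-v_*^2/2$.

Split $\|\mathbf Y\|_{S_4}^4=\sum Y_{ij}Y_{il}Y_{i'j}Y_{i'l}$ according to whether $i=i'$ and whether $j=l$. We obtain
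\[
\E_q\|\mathbf Y\|_{S_4}^4\le T^{o(1)}\big(T^{4+4\psi_1}+2T^{3+2\psi_2}+T^{2+\psi_4}\big)\le T^{g+o(1)} .
\]
Hence $\|\A\|_{S_4}^4\le T^{g+o_\PP(1)}$. Each column sum of $\mathbf Y$ is a sum of independent $[0,1]$-valued variables, with total mean at most $T^{o(1)}$. By Chernoff's bound, with high probability all column sums are at most $T^\eps$. The squared norm of a stochastic matrix lies between $1$ and its largest column sum, so $\|\A\|=T^{o_\PP(1)}$.

\textit{Passing to $\X$.} Given $\A$, for any vector $x$ the variable $\|x^\top\X\|^2$ has the law of $\|x^\top\A\|^2\chi^2_d$. Apply this to the top left singular vector of $\A$ and to the coordinate vectors. With high probability, $\|\X\|^2\ge d/2$ and $\Sigma_{ii}\ge\|a_i\|^2d/2$ for all $i$. Therefore $\|\X\|^2=dT^{o_\PP(1)}$, and
\[
\frac{d^2}4\sum_i\|a_i\|^4\le\|\X\|_{S_4}^4\le81d^2\|\A\|_{S_4}^4 .
\]
Together with \eqref{eq:spiky}, this proves (b).
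\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
(a) Let $\mathbf Q,\mathbf K\in\mathbb R^{T\times2}$ hold the first two coordinates of the $q_i$ and the $y_j$. Their singular values are $(1+o_\PP(1))\sqrt T$. For $l=1,2$,
\[
(\A\mathbf K)_{il}-\theta_{il}=\frac1{T\bar Z_i}\sum_jZ_{ij}(y_{jl}-\theta_{il}).
\]
The summands are independent and centred given $\theta_i$, and their unconditional second moments are bounded. Since $\min_i\bar Z_i\ge\frac12$ with high probability, $\|\A\mathbf K-\beta\mathbf Q/\sqrt k\|_F=O_\PP(1)$. Now use $s_2(\A\mathbf K)\le s_2(\A)\|\mathbf K\|$ and $T/k\to\infty$.

(b) With $\mathbf R=\A^\perp\G/\sqrt d$, rank-one interlacing gives $s_{j+1}(\mathbf R)\le s_j(\X/\sqrt d)\le s_{j-1}(\mathbf R)$. Hence, by Cauchy--Schwarz,
\[
T^{-1}\big(\|\mathbf R\|_F^2-2\|\mathbf R\|^2\big)_+^2\le\sum_{j\ge2}s_j(\X/\sqrt d)^4\le\|\mathbf R\|_{S_4}^4 .
\]
The last term of \eqref{eq:S4} now has mean $O(T^{-2})$, so the right side is $O_\PP(1/k+1/T)$. By Lemma \ref{lem:high}(c), $\|\A^\perp\|_F^2=\sigma^2T^{-1}\sum_i\|u_i\|^2\to\sigma^2$. Given $\A$, the variable $\|\mathbf R\|_F^2$ has mean $\|\A^\perp\|_F^2$ and variance $2\|\A^\perp\|_{S_4}^4/d$, so it also tends to $\sigma^2$. Finally, $\|\mathbf R\|\to0$ and $s_1(\X/\sqrt d)\to1$.
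\end{proof}

\subsection{Lemmas}\label{sec:lemmas}

The first lemma iterates the inequality of \cite{BE65}.

\begin{lemma}\label{lem:BE}
Let $p\in[1,2]$ and let $\xi_1,\dots,\xi_T$ be independent. For $I\subset[T]$, let $F_I\in L^p$ be a complex function of $(\xi_i)_{i\in I}$ with mean zero in each of these variables. Then
\[
\E\Big|\sum_IF_I\Big|^p\le\sum_I6^{|I|}\,\E|F_I|^p .
\]
In particular, $\E|\sum_j(\xi_j-\E\xi_j)|^p\le12\sum_j\E\xi_j^p$ for non-negative $\xi_j$.
\end{lemma}

\begin{proof}
For complex $x,y$,
\[
|x+y|^p\le|x|^p+p|x|^{p-2}\mathrm{Re}(\bar xy)+6|y|^p,
\]
where the middle term is $0$ if $x=0$. For $|y|\le|x|$ this follows from the concavity of $t\mapsto t^{p/2}$. Otherwise the left side is at most $4|y|^p$ and the middle term is at least $-2|y|^p$. Take $x=\sum_{I\not\ni T}F_I$ and $y=\sum_{I\ni T}F_I$, so that the middle term has mean zero. Apply induction on $T$ to $x$, and to $y$ given $\xi_T$. The last claim uses $|\xi-\E\xi|^p\le\xi^p+(\E\xi)^p$.
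\end{proof}

Until the end of the proof of Theorem \ref{thm:rows}, $\B$ is a real $T\times T$ matrix whose rows are i.i.d.\ copies of a centred vector $b$ with covariance $\Gamma$. The coordinates of $b$ may be dependent. Write $t_m=\tr\B^m$ and
\[
\chi(z)=\det(\Id-z\B)=\sum_{I\subset[T]}(-z)^{|I|}\det\B_I,
\]
where $\B_I$ is a principal submatrix. For $|z|<1/\rho(\B)$ we have $\chi(z)=\exp(-\sum_{m\ge1}t_mz^m/m)$. Tildes refer to a second matrix of this kind.

\begin{lemma}[Reverse characteristic polynomial]\label{lem:char}
\leavevmode
\begin{enumerate}
\item[(a)] For $p\in[1,2]$, $\E\rho(\B)^p\le24e\,\E\|b\|_p^p$.
\item[(b)] $\E|\chi(z)|^2=\int_0^\infty e^{-x}\det(\Id+x|z|^2\Gamma)\,dx$.
\item[(c)] Let the pairs of rows $(b_i,\tilde b_i)$ be i.i.d., with $\E\|b\|^2=\E\|\tilde b\|^2=1$ and $\E\|b-\tilde b\|^2=\Delta^2$. For $r<1$,
\[
\E\max_{|z|\le r}|\chi|\le\frac1{1-r},\qquad \E\max_{|z|\le r}|\chi-\tilde\chi|\le\frac\Delta{(1-r)^2}.
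\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\det\B_I$ has mean zero in each row indexed by $I$. In particular, distinct minors are orthogonal.

(a) Let $w_j=\E|b_j|^p$ and $W=\sum_jw_j$. Minors containing a column with $w_j=0$ vanish. For the others, rescale the columns and apply Hadamard's inequality and $\|\cdot\|_2\le\|\cdot\|_p$:
\[
|\det\B_I|^p\le\prod_{j\in I}w_j\cdot\prod_{i\in I}\sum_{j\in I}\frac{|B_{ij}|^p}{w_j}.
\]
So $\sum_{|I|=m}\E|\det\B_I|^p\le m^mW^m/m!\le(eW)^m$. By Lemma \ref{lem:BE}, $\E|\chi|^p\le2$ on the circle of radius $r=(12eW)^{-1/p}$. By Jensen's formula, $\log(r\rho(\B))$ is at most the average of $\log|\chi|$ on this circle. Hence $(r\rho(\B))^p$ is at most the average of $|\chi|^p$, and (a) follows.

(b) Expanding both determinants gives $\E(\det\B_I)^2=|I|!\det\Gamma_I$. Sum over $I$, using $m!=\int_0^\infty x^me^{-x}dx$.

(c) Let $\mathbf V$ be an $m\times T$ matrix with independent rows $v_l$. By Cauchy--Binet and Hadamard, the second moments of its $m\times m$ minors sum to $\E\det(\mathbf V\mathbf V^\top)\le\prod_l\E\|v_l\|^2$. Any $m$ rows of $(\B,\tilde\B)$ have the same law as the first $m$. By orthogonality, the coefficient of $z^m$ in $\chi$ thus has $L^2$ norm at most $1$. Replacing $b_i$ by $\tilde b_i$ in one row of the minor at a time shows in the same way that the coefficient in $\chi-\tilde\chi$ has $L^2$ norm at most $m\Delta$. Sum over $m$.
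\end{proof}

\begin{lemma}[A zero-free disc]\label{lem:zerofree}
Let $0<r<R$, $N\ge1$, $U=\sum_{m\le N}|t_m|R^m/m$ and $V=\max_{|z|\le R}|\chi|$. If $(r/R)^N(1+Ve^U)\le\frac12$, then $|\chi|\ge e^{-U}/2$ on $|z|\le r$, and so $\rho(\B)<1/r$.
\end{lemma}

\begin{proof}
The entire function $\chi(z)\exp(\sum_{m\le N}t_mz^m/m)-1$ vanishes to order greater than $N$ at $0$. Its modulus is at most $1+Ve^U$ on $|z|\le R$, hence at most $\frac12$ on $|z|\le r$ by the Schwarz lemma.
\end{proof}

\begin{lemma}[Traces of high powers]\label{lem:traces}
Suppose $\tr\Gamma=1$, $\|b\|_\infty\le\alpha$ and $\|b\|\le L$, and put $\kappa=\|\Gamma\|_F+L^9\alpha$. Let $\ell,m\ge1$ and $M=\ell m$. If $M^{18}\kappa\le\frac12$, then, with $\xi\sim\mathcal N(0,1)$,
\[
\big|\E t_m^\ell-\E\big(\sqrt m\,\xi+1_{\{m\text{ even}\}}\big)^\ell\big|\le3M^{\ell+18}\kappa,\qquad |\E t_m^\ell|\le3M^\ell .
\]
\end{lemma}

\begin{proof}
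Let $\Omega=[\ell]\times\mathbb Z_m$ be a union of $\ell$ cycles, and let $\omega^+$ be the successor of the position $\omega$ on its cycle. Expand $t_m^\ell$ and group the terms by the partition $\mathcal P$ of $\Omega$ into positions with equal indices. This gives
\[
\E t_m^\ell=\sum_{\mathcal P}\mathrm{val}(\mathcal P),\qquad \mathrm{val}(\mathcal P)=\sum_{i:\mathcal P\hookrightarrow[T]}\E\prod_{\omega\in\Omega}b^{[\omega]}_{i([\omega^+])},
\]
where $[\omega]$ is the block of $\omega$, and the $b^I$, $I\in\mathcal P$, are independent copies of $b$. Partitions with a singleton contribute $0$, and we discard them.

Call a block $I$ \textit{heavy} if $|I|\ge3$. Call it \textit{exposed} if it is heavy or if $I^+$ meets a heavy block. Call it \textit{straight} if $|I|=2$ and $I^+$ is a block; such a block is not exposed. Put $x=\sum_I(|I|-2)$, and let $y$ count the blocks that are neither exposed nor straight. Heavy blocks cover at most $3x$ positions. There are thus at most $3x$ other exposed blocks, and exposed blocks cover at most $9x$ positions.

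\textit{The value of a partition.} Integrate out $b^I$ for each unexposed block $I=\{\omega_1,\omega_2\}$. This produces the factor $\Gamma_{i([\omega_1^+]),i([\omega_2^+])}$. Then take absolute values, drop injectivity, fix the exposed vectors, and sum over the labels. The label $i(J)$ of a block $J$ occurs $|J|$ times.

If $J$ is heavy, all its occurrences are in exposed vectors, and the sum over $i(J)$ is at most $L^2\alpha^{|J|-2}$. Every other label occurs twice, so the remaining sum factorises into paths and cycles. With entrywise absolute values, a path with $s\ge0$ factors $\Gamma$ contributes
\[
|b^I|^\top|\Gamma|^s|b^{I'}|\le L^2\|\Gamma\|_F^s .
\]
A cycle with $s\ge2$ factors contributes $\tr|\Gamma|^s\le\|\Gamma\|_F^s$. Cycles with one factor correspond exactly to straight blocks, and contribute $\tr\Gamma=1$. Each factor $L^2$ uses at least two of the at most $9x$ exposed positions, and $L\ge1$. Hence
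\[
|\mathrm{val}(\mathcal P)|\le L^{9x}\alpha^x\|\Gamma\|_F^y\le\kappa^{x+y}.
\]

\textit{Counting partitions.} If $x+y=w$, the blocks that are not straight cover at most $9w$ positions. We specify them by listing each such position with the least element of its block, in at most $M^{18w}$ ways. On each cycle containing none of these positions, we specify the partner of one fixed position, in at most $M^\ell$ ways overall. If $[\omega]$ is straight, it is the backward shift of $[\omega^+]$. Going backwards around each cycle therefore recovers $\mathcal P$. So the partitions with $w\ge1$ contribute at most
\[
M^\ell\sum_{w\ge1}(M^{18}\kappa)^w\le2M^{\ell+18}\kappa .
\]

\textit{The main term.} The partitions with $w=0$ are the shift-invariant pairings. In these, each cycle is matched with another cycle in one of $m$ ways, or with itself by a half-turn if $m$ is even. By Wick's formula their number is $\E(\sqrt m\,\xi+1_{\{m\text{ even}\}})^\ell$, and it is at most $M^\ell$. The value of each is the probability that $M/2$ independent draws from the distribution $(\Gamma_{jj})_j$ are distinct, which lies in $[1-M^2\kappa^2,1]$. Both claims follow.
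\end{proof}

\begin{theorem}[Spectral radius for i.i.d.\ rows]\label{thm:rows}
Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$. Suppose there are constants $\delta,c>0$ and integers $n\le T$ with $n\to\infty$ such that:
\begin{enumerate}
\item[(i)] $\tr\Gamma\to1$ and $\sum_{j>n}\gamma_j\to0$;
\item[(ii)] $\|\Gamma\|_F(\log n)^p\to0$ for every fixed $p$;
\item[(iii)] some random vector $\hat b$, coupled with $b$, satisfies $\|\hat b\|_\infty\le T^{-10\delta}$, $\|\hat b\|\le T^\delta$ and $\tr\Cov(b-\hat b)\le T^{-2c}$.
\end{enumerate}
Then $\rho(\B)\to1$ in probability.
\end{theorem}

\begin{proof}
Rescale $b$ so that $\tr\Gamma=1$. Let $\tilde b$ be $\hat b$, centred and scaled so that $\E\|\tilde b\|^2=1$, and build $\tilde\B$ from i.i.d.\ copies of $(b,\tilde b)$. Then $\Delta=O(T^{-c})$ in Lemma \ref{lem:char}(c), and $\|\Gamma-\tilde\Gamma\|_F\le2\Delta$. Lemma \ref{lem:traces} applies to $\tilde\B$ with $\alpha=3T^{-10\delta}$ and $L=3T^\delta$, and $\kappa(\log n)^p\to0$ for every $p$.

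\textit{Upper bound.} Fix $r<R<1$ and let $N=\lceil\log n\rceil$. Lemma \ref{lem:traces} gives $\E\tilde t_m^2\le m+2$ for $m\le N$. Together with Lemma \ref{lem:char}(c), this shows that the quantities $U,V$ of Lemma \ref{lem:zerofree} for $\tilde\B$ are $O_\PP(1)$. That lemma gives $\max_{|z|\le r}|\tilde\chi|^{-1}=O_\PP(1)$. By Lemma \ref{lem:char}(c),
\[
\max_{|z|\le r}|\chi/\tilde\chi-1|=O_\PP(T^{-c}).
\]
So $\rho(\B)<1/r$ with high probability. Cauchy's estimate for $\log(\chi/\tilde\chi)$ also gives, for every fixed $r<1$,
\begin{equation}\label{eq:compare}
\sup_{m\ge1}|t_m-\tilde t_m|\,r^m/m=O_\PP(T^{-c}).
\end{equation}
The exponent $c$ does not depend on $r$, which is essential below.

\textit{Lower bound.} Now fix $R>1$ with $R^2\le4/3$, and let $\mathcal E=\{\rho(\B)<1/R\}$. By (i) and the inequality of arithmetic and geometric means, for $x\ge0$,
\[
\det(\Id+xR^2\Gamma)\le(1+xR^2/n)^ne^{xR^2/2}\le8^ne^{x/6}e^{2x/3}.
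\]
By Lemma \ref{lem:char}(b), $\E|\chi|^2\le6\cdot8^n$ on $|z|=R$. The average $\Lambda$ of $\log^+|\chi|$ on this circle therefore has $\E\Lambda=O(n)$. On $\mathcal E$,
\[
\log|\chi(Re^{\mathrm i\vartheta})|=-\sum_{m\ge1}\frac{t_mR^m}m\cos m\vartheta .
\]
This function has average zero, so its absolute value has average $2\Lambda$. It follows that $|t_m|\le4mR^{-m}\Lambda$ on $\mathcal E$.

Choose an odd integer $m\sim2\log n/\log R$. Then $t_m1_{\mathcal E}=o_\PP(1)$. Taking $r=R^{-c/5}$ in \eqref{eq:compare} gives $t_m-\tilde t_m=O_\PP(mn^{c/2}T^{-c})=o_\PP(1)$. Hence $\PP(\mathcal E)\le\PP(|\tilde t_m|\le1)+o(1)$. By Lemma \ref{lem:traces} and the method of moments, $\tilde t_m/\sqrt m$ converges in law to $\mathcal N(0,1)$. Since $m\to\infty$, we conclude that $\PP(\mathcal E)\to0$.
\end{proof}

The next lemma uses the following form of the polynomial Littlewood--Offord theorem \cite{MNV16}. Suppose that a real multilinear polynomial of degree $m$ in independent uniform signs has $r$ monomials of degree $m$, on disjoint sets of variables, with coefficients of modulus at least $1$. Then it falls in any given interval of length $1$ with probability at most $\epsilon_m(r)$, where $\epsilon_m(r)\to0$ as $r\to\infty$.

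\begin{lemma}[Cycles force large traces]\label{lem:cycles}
Let $\A$ be a real $T\times T$ matrix with i.i.d.\ rows, and let $D=a-a'$ be the difference of two of them. Fix $m\ge2$ and let $\eta=\eta_T>0$. Suppose that for all distinct $j_1,\dots,j_m$,
\begin{equation}\label{eq:cycle}
\PP\Big(|D_{j_1}|\ge\eta,\ \max_{l\ge2}|D_{j_l}|\le\frac{|D_{j_1}|}{2\,m!}\Big)\ge\frac{K_T}T,
\end{equation}
where $K_T\to\infty$. Then $\PP(|\tr\A^m-1|\le\eta^m)\to0$.
\end{lemma}

\begin{proof}
Split $[T]$ into nearly equal groups $I_1,\dots,I_m$. Let $\A'$ be an independent copy of $\A$, and let $\mathbf D=\A-\A'$. Form $2^m$ matrices by taking the rows of each group from either $\A$ or $\A'$. If the event in question has probability $P$, then $m$ applications of Cauchy--Schwarz show that it holds for all $2^m$ matrices with probability at least $P^{2^m}$. In that case the alternating sum $F$ of the traces of their $m$th powers satisfies $|F|\le2^m\eta^m$. Only terms using one row from each group survive in this sum, so
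\[
F=\sum_{i_1\in I_1,\dots,i_m\in I_m}F_{\mathbf i},\qquad F_{\mathbf i}=m\sum_{\pi}\prod_{l=1}^mD_{i_l,i_{\pi(l)}},
\]
where $\pi$ runs over the $m$-cycles on $[m]$.

Let $\mathcal E_{\mathbf i}$ be the event that each row $i_l$ of $\mathbf D$ satisfies the condition in \eqref{eq:cycle} on the columns $i_1,\dots,i_m$, with $j_1=i_{l+1}$ and $i_{m+1}=i_1$. On this event one cycle dominates, and $|F_{\mathbf i}|\ge\eta^m$.

Fix $r$, and take sets $J_l\subset I_l$ of size $s=\lfloor T/(mr)\rfloor$. Let $N$ be the average of $1_{\mathcal E_{\mathbf i}}/\PP(\mathcal E_{\mathbf i})$ over $\mathbf i\in\prod_lJ_l$, so $\E N=1$. By independence of the rows, the ratio $\PP(\mathcal E_{\mathbf i}\cap\mathcal E_{\mathbf i'})/(\PP(\mathcal E_{\mathbf i})\PP(\mathcal E_{\mathbf i'}))$ is at most $T/K_T$ raised to the number of shared rows. Hence
\[
\E N^2\le\big(1+T/(K_Ts)\big)^m\to1,
\]
and $N>0$ with high probability. Using $r$ disjoint choices of the sets $J_l$, we find with high probability $r$ disjoint tuples with $|F_{\mathbf i}|\ge\eta^m$.

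Multiplying the rows of $\mathbf D$ by independent uniform signs preserves its law. It turns $F$ into a multilinear polynomial in the signs with coefficients $F_{\mathbf i}$. So $\varlimsup P^{2^m}\le2^{m+1}\epsilon_m(r)$. Let $r\to\infty$.
\end{proof}

We return to the attention matrix and the notation of Section \ref{sec:proofs}.

\begin{lemma}[Rows at high temperature]\label{lem:high}
Assume \eqref{eq:H} and $\beta^2\le(\frac12-\eps)\log T$, with $\eps\in(0,\frac12)$ fixed.
\begin{enumerate}
\item[(a)] $\PP(\bar Z<\frac12)\le C\min\{1,\sigma^2\}T^{-2}$.
\item[(b)] $\E\langle h,h'\rangle^2\le C\big(\beta^4/(k\sigma^4)+1/T\big)$.
\item[(c)] $\|h\|^2\to1$ in $L^1$. There are $\delta,c>0$ and a function $\hat h$ of $h$ such that $\|\hat h\|_\infty\le T^{-10\delta}$, $\|\hat h\|\le T^\delta$ and $\E\|h-\hat h\|^2+\E\|u-\hat h\|^2\le T^{-3c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta\ge1$ we have $\sigma^2\asymp e^{\beta^2}$. For $\beta\le1$, writing $t=\|\theta\|^2$,
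\begin{equation}\label{eq:fourth}
\E(Z_1-1)^4=\E(e^{6t}-4e^{3t}+6e^t-3)\le C\,\E[t^2e^{6t}]\le C\sigma^4 .
\end{equation}

(a) For $\beta\le1$, conditional independence and \eqref{eq:fourth} give $\E(\bar Z-1)^4\le C\sigma^4/T^2$. For $\beta\ge1$, Chernoff's method with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\PP(\bar Z<\tfrac12\mid\theta)\le\exp(-Te^{-\|\theta\|^2}/8)\le CT^{-4}e^{4\|\theta\|^2}.
\]
By \eqref{eq:gauss}, the right side has mean $O(T^{-2})$.

(b) Given $\theta,\theta'$, the variable $\langle h,h'\rangle$ is an average of $T$ i.i.d.\ terms with mean $(e^{\langle\theta,\theta'\rangle}-1)/\sigma^2$. By \eqref{eq:gauss}, this mean has second moment $O(\beta^4/(k\sigma^4))$. It remains to show that $\E(Z_1-1)^2(Z_1'-1)^2\le C\sigma^4$. For $\beta\le1$, use \eqref{eq:fourth}. For $\beta\ge1$, use $(Z-1)^2\le Z^2+1$ and
\[
\E Z_1^2Z_1'^2=\E e^{\|\theta\|^2+\|\theta'\|^2+4\langle\theta,\theta'\rangle}\le Ce^{2\beta^2},
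\]
which follows from Cauchy--Schwarz and \eqref{eq:gauss}.

(c) Let $p=2+2\eps\le3$. By \eqref{eq:fourth} for $\beta\le1$ and \eqref{eq:gauss} for $\beta\ge1$,
\[
\E\|h\|_p^p=T^{-\eps}\sigma^{-p}\,\E|Z_1-1|^p\le CT^{-\eps}e^{2\eps(1+\eps)\beta^2}\le CT^{-\eps^2}.
\]
The conditional mean $\mu=(e^{\|\theta\|^2}-1)/\sigma^2$ of $\|h\|^2$ satisfies $\E(\mu-1)^2=O((1+\beta^4)/k)$, by \eqref{eq:gauss}. Lemma \ref{lem:BE} gives $\E|\|h\|^2-\mu|^{1+\eps}\le12\,\E\|h\|_p^p$. So $\|h\|^2\to1$ in $L^{1+\eps}$.

Put $\delta=\eps^2/40$ and $\hat h=h1_{\mathcal G}$, where
\[
\mathcal G=\{\|h\|_\infty\le T^{-10\delta},\ \|h\|\le T^\delta,\ |\bar Z-1|\le T^{-1/8}\}.
\]
Markov's inequality gives $\PP(\mathcal G^c)\le C(T^{30\delta-\eps^2}+T^{-2\delta}+\sigma^2T^{-3/4})\le CT^{-2\delta}$. By H\"older's inequality, $\E\|h-\hat h\|^2=\E[\|h\|^2;\mathcal G^c]$ is polynomially small.

On $\mathcal G$ we have $\|u-h\|\le2T^{-1/8}\|h\|+\|h-\Pi h\|$, and $\E\|h-\Pi h\|^2=\E\mu/T$. On $\mathcal G^c\cap\{\bar Z\ge\frac12\}$ we have $\|u\|\le2\|h\|$. On $\{\bar Z<\frac12\}$ we use $\|u\|^2\le T/\sigma^2$ and (a). So $\E\|u-\hat h\|^2$ is polynomially small too.
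\end{proof}

\begin{lemma}[Rows at the scale $\sqrt{\log T}$]\label{lem:low}
Let $\beta=\tau\sqrt{\log T}$ with $\tau>0$ fixed, and assume \eqref{eq:H}. Put
\[
\tau_*=\min\{\tau,\sqrt2\},\qquad f=1+\tau\tau_*-\tau_*^2/2,\qquad \zeta=(\log T)^{-1/2}.
\]
Call the keys \textup{regular} if $|\langle y_j,y_l\rangle/k-1_{\{j=l\}}|\le\zeta$ for all $j,l$. They are regular with high probability. Moreover, for fixed $\eps,v>0$ and $m\ge1$:
\begin{enumerate}
\item[(a)] Uniformly over regular keys and distinct $j_1,\dots,j_m$,
\[
\PP_q\Big(0\le S_{j_1}-v\sqrt{\log T}\le1,\ \ |S_{j_l}|\le1\ (l\ge2),\ \ \sum_{j\ne j_1}e^{\beta S_j}\le T^{f+\eps}\Big)\ge T^{-v^2/2-o(1)} .
\]
\item[(b)] With high probability, $\sum_je^{\beta S_{ij}}\ge T^{f-\eps}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Bernstein's inequality, regularity fails with probability at most $2T^2e^{-ck\zeta^2}$. This tends to $0$, since $k/\log^2T\to\infty$. The same holds for the queries.

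(a) Given regular keys, $(S_{j_1},\dots,S_{j_m})$ is centred Gaussian with covariance $\Id+O(\zeta)$. The conditions on these scores thus have probability $T^{-v^2/2+o(1)}$. Given any values satisfying them, each other score is Gaussian with mean $O(1)$ and variance at most $1+\zeta$. Let $p=\tau_*/\tau\le1$, so that $pf=1+\tau_*^2/2$. The conditional mean of
\[
\Big(\sum_{j\ne j_1}e^{\beta S_j}\Big)^p\le\sum_{j\ne j_1}e^{p\beta S_j}
\]
is then at most $T^{pf+o(1)}$. By Markov's inequality, the last condition has conditional probability $1-o(1)$.

(b) Condition on queries with $\|q_i\|^2/k=1+O(\zeta)$ for all $i$, and fix $0<w<\tau_*$. In each row, the number of $j$ with $S_{ij}\ge w\sqrt{\log T}$ is binomial with mean $T^{1-w^2/2+o(1)}$, and $1-w^2/2>0$. By Chernoff's bound, with high probability every row reaches half its mean. All row sums are then at least $T^{1-w^2/2+\tau w-o(1)}$. This exponent tends to $f$ as $w\uparrow\tau_*$.
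\end{proof}

\end{document}
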